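# Exact approximability of distributionally robust chance-constrained Markov decision processes with φ-divergence and nonnegative rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Lisser and Singh reduce a distributionally robust chance-constrained Markov decision process to a second-order cone program when the rewards have full support and their distribution lies in a $\phi$-divergence ball around a normal distribution. We determine how much of this result survives for nonnegative rewards. Fix the radius, a risk level $\epsilon<1/2$, and the Kullback-Leibler, modified $\chi^2$ or Hellinger divergence. We first show that the feasible set need not be semialgebraic. We then give an explicit threshold $\epsilon^\star\in[\epsilon-\epsilon^2/2,\epsilon]$. Finding a feasible solution as good as the optimum at risk level $\epsilon'$ is NP-hard for each $\epsilon'\in(\epsilon^\star,\epsilon]$, even with independent nominal rewards. For each fixed $\epsilon'<\epsilon^\star$, it can be done in randomized polynomial time. We have $\epsilon^\star<\epsilon$ exactly when the radius exceeds a critical value, which is $\ln(2-2\epsilon)$ for Kullback-Leibler. Above this value there is no fully polynomial randomized approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Below it there is one, assuming in the Hellinger case that the full support problem is feasible. For the variation distance, such a scheme exists at every radius below 2.

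***Keywords -*** Markov decision processes, Distributionally robust chance constraints, $\phi$-divergence, Truncated normal distribution, Hardness of approximation, Ehrhard's inequality

## 1 Introduction

Consider a Markov decision process (MDP) with finite state space $S$, finite action sets $A(s)$, known transition probabilities $P(s,a,s')$, initial distribution $\gamma$ and discount factor $\alpha\in(0,1)$. Let $n$ be the number of state-action pairs. The normalized discounted frequencies with which a policy visits these pairs form its occupation measure $\rho$. Stationary policies attain all occupation measures, and these make up the polytope [1]
$$
\mathcal Q=\Big\{\rho\in\mathbb R^n_+ \;\Big|\; \sum_a\rho(s',a)-\alpha\sum_{s,a}\rho(s,a)P(s,a,s')=(1-\alpha)\gamma(s'),\ \forall s'\in S\Big\}.
$$
Each $\rho\in\mathcal Q$ is a probability vector, and its expected discounted reward under a reward vector $R$ is $\rho^TR$.

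For random $R$, Delage and Mannor [6] maximize a quantile of $\rho^TR$ and obtain a second-order cone program (SOCP) in the normal case. Nguyen, Lisser and Singh [17] let the distribution of $R$ range over an uncertainty set. This gives a distributionally robust chance-constrained MDP (DRCCMDP). They treat moment sets and Wasserstein balls under both full and nonnegative support. Their SOCP for $\phi$-divergence balls covers full support only, and we study the remaining case.

Later work allows elliptical nominal distributions, or mixtures of them, with Wasserstein [20] or Kullback-Leibler [21] balls. The classical convexity results for a linear chance constraint need an elliptical [13] or a symmetric log-concave [15] distribution. A sign restriction leads to a truncated normal distribution, which is neither. Diniz and Henrion [8] discuss numerical evaluation and convexity for a joint chance constraint under such distributions, and chance-constrained programs are known to be NP-hard for finite distributions [16]. We know of no earlier approximability threshold for the present model.

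For a fixed divergence, radius and risk level $\epsilon<1/2$, we contribute the following.

1. The feasible set need not be semialgebraic, apart from a trivial case of the variation distance. Hence none of the four types of program used in [17] can describe it (Theorem 1).
2. For the Kullback-Leibler, modified $\chi^2$ and Hellinger divergences, it is NP-hard to compete with the optimum at any risk level in $(\epsilon^\star,\epsilon]$, where $\epsilon^\star$ is given by (4). This interval is nonempty exactly above the critical radius in Table 1 (Theorem 2).
3. This bound is sharp. A list of SOCPs, built in randomized polynomial time, competes with any fixed risk level below $\epsilon^\star$ (Theorem 3).
4. Below the critical radius, and for the variation distance, there is a fully polynomial randomized approximation scheme (FPRAS). In the Hellinger case we assume that the full support problem is feasible (Theorem 4).

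The hardness has a simple cause. Truncation can push a lower quantile past the mode, and there a little independent noise *raises* the quantile. A risk-averse decision maker is then led to maximize a variance. Ehrhard's inequality shows that this effect is largest for truncation to a half-space, which is why our two bounds meet.

Section 2 defines the model and the threshold. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 returns to the example of [17], and Section 6 concludes.

## 2 DRCCMDP with φ-divergence under nonnegative support

Let $\nu=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $I_\phi(F,\nu)=\int\phi(dF/d\nu)\,d\nu$, where $\phi$ is one of the four functions of [17] listed in Table 1. Fix $\epsilon\in(0,1/2)$ and a radius $\theta>0$. For the Hellinger and variation distances, which never exceed 2, we take $\theta<2$. The uncertainty set is
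$$
\mathcal D=\{F\ll\nu \mid F(\mathbb R^n_+)=1,\ I_\phi(F,\nu)\le\theta\},
$$
and the DRCCMDP is
$$
\mathrm{val}(\epsilon)=\max\ y\quad\text{s.t.}\quad \text{(i) }\sup_{F\in\mathcal D}\mathbb P_F(\rho^TR<y)\le\epsilon,\qquad\text{(ii) }\rho\in\mathcal Q. \tag{1}
$$
An instance consists of rational MDP data and rational $\mu,\Sigma$ with $\mathcal D\neq\emptyset$. Constants may depend on $\phi$, $\theta$ and the risk levels, but never on the instance.

Put $p=\nu(\mathbb R^n_+)$ and $\nu_+=\nu(\cdot\mid\mathbb R^n_+)$. Define
$$
D_p(\beta,x)=(1-p)\phi(0)+p\beta\,\phi\Big(\frac{x}{p\beta}\Big)+p(1-\beta)\,\phi\Big(\frac{1-x}{p(1-\beta)}\Big),
$$
$$
b_p(x)=\inf\{\beta\in(0,1)\mid D_p(\beta,x)\le\theta\},\qquad 0<x<1/2 .
$$

**Table 1.** Least orthant mass $p_0$, adjusted risk $b_p(x)$ and critical radius $\theta^\star$.

| Divergence | $\phi(t)$ | $p_0$ | $b_p(x)$ | $\theta^\star$ |
|---|---|---|---|---|
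| Kullback-Leibler | $t\ln t-t+1$ | $e^{-\theta}$ | root $b\le x$ of $x\ln\frac xb+(1-x)\ln\frac{1-x}{1-b}=\ln\frac p{p_0}$ | $\ln(2-2\epsilon)$ |
| Modified $\chi^2$ | $(t-1)^2$ | $\frac1{1+\theta}$ | root $b\le x$ of $\frac{(x-b)^2}{b(1-b)}=\frac p{p_0}-1$ | $1-2\epsilon$ |
| Hellinger | $(\sqrt t-1)^2$ | $(1-\frac\theta2)^2$ | $\sin^2\big[(\arcsin\sqrt x-\arccos\sqrt{p_0/p})_+\big]$ | $2-\sqrt{\frac2{1-\epsilon}}$ |
| Variation | $\lvert t-1\rvert$ | $1-\frac\theta2$ | $(x-\frac\theta2)_+/p$ | $\infty$ |

The next lemma adapts the risk adjustment of Jiang and Guan [14] to the support constraint. It is proved in Appendix A.

**Lemma 1.** *The set $\mathcal D$ is nonempty if and only if $p\ge p_0$. In that case constraint (i) of (1) is equivalent to $\nu_+(\rho^TR<y)\le b_p(\epsilon)$. Moreover, for $p\in[p_0,1]$:*

*(a) $b_p(x)$ is continuous in $(p,x)$. As a function of $p$, it is nonincreasing and Hölder continuous of order $1/2$.*

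*(b) $b_p(x)/x$ is nondecreasing in $x$ and at most 1. For the first three divergences, $b_{p_0}(x)=x$.*

*(c) For $x<x'$ there is $c>0$ such that $b_p(x')\ge b_p(x)+c$ for all $p$ with $b_p(x)>0$.*

Let $H_\beta(\rho)$ be the $\beta$-quantile of $\rho^TR$ under $\nu_+$, with $H_\beta=0$ for $\beta\le0$. Lemma 1 gives
$$
\mathrm{val}(\epsilon)=\max_{\rho\in\mathcal Q}H_{b_p(\epsilon)}(\rho). \tag{2}
$$

Throughout, $N$ denotes a standard normal variable independent of the other variables in the same expression, and $\Phi$ is its distribution function. Let $Z_p$ be a standard normal variable conditioned on its upper tail of mass $p$. Then $\mathbb P(Z_p\ge x)=\min\{1,\Phi(-x)/p\}$, and the $\beta$-quantile of $Z_p$ is $z_{p,\beta}=-\Phi^{-1}(p(1-\beta))$.

**Definition 1.** For $p,\beta\in(0,1)$, let
$$
\Gamma_p(\beta)=\inf_{r\ge0}\ \mathbb P(Z_p+rN<z_{p,\beta}). \tag{3}
$$
For the first three divergences, the *threshold risk level* is
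$$
\epsilon^\star=\Gamma_{p_0}(\epsilon). \tag{4}
$$
For the variation distance, it is $\epsilon^\star=\epsilon$.

**Lemma 2.** *We have $\beta-\beta^2/2\le\Gamma_p(\beta)\le\beta$, and $\Gamma_p(\beta)=\beta$ if and only if $p(1-\beta)\ge1/2$. The ratio $\Gamma_p(\beta)/\beta$ is nonincreasing in $\beta$.*

Appendix B contains the proof. For the first three divergences, $\theta^\star$ solves $p_0(1-\epsilon)=1/2$. Hence $\epsilon^\star<\epsilon$ exactly when $\theta>\theta^\star$.

For these divergences, $p(1-b_p(\epsilon))\ge p_0(1-\epsilon)$. For the variation distance with $b_p(\epsilon)>0$, we have $p(1-b_p(\epsilon))=p-\epsilon+\theta/2\ge1-\epsilon$. So in all four cases, if $\theta<\theta^\star$, there is a constant $g>0$ with
$$
p(1-b_p(\epsilon))\ge\tfrac12+g\qquad\text{whenever } b_p(\epsilon)>0. \tag{5}
$$

## 3 Lower bounds

### 3.1 Exact reformulations

For the variation distance with $\theta\ge2\epsilon$, constraint (i) of (1) is just $y\le0$. We exclude this case in the first theorem.

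**Theorem 1.** *In every other case, there is an instance with one state, two actions and $\Sigma=I$ for which the feasible set of (1) is not semialgebraic.*

*Proof.* Take $\mu=(m,m)$ with $m$ rational and $p=\Phi(m)^2\ge p_0$ so close to $p_0$ that $\beta=b_p(\epsilon)>0$. Under $\nu_+$, the rewards $R_1,R_2$ are independent. Each has distribution function $\max(T,0)$, where
$$
T(x)=\frac{\Phi(x-m)-\Phi(-m)}{\Phi(m)}.
$$
Let $Q(r)$ be the $\beta$-quantile of $R_1+rR_2$. It is continuous on $[0,1]$, and $Q(0)>0$. The largest feasible $y$ for $\rho=(1,r)/(1+r)$ is $Q(r)/(1+r)$. So it suffices to show that $Q$ is not semialgebraic.

The function $G(r,y)=\mathbb E\,T(y-rR_2)$ is analytic for $|r|<1$. Indeed, $\Phi$ is entire, $|\Phi(x+is)|\le1+|s|e^{s^2/2}$, and $R_2$ has a normal tail of variance one. Also $\partial_yG>0$ for real arguments. Hence near $r=0$ there is an analytic function $\tilde Q$ with $G(r,\tilde Q(r))=\beta$ and $\tilde Q(0)=Q(0)$. For small $r>0$,
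$$
G(r,\tilde Q(r))-G(r,Q(r))=\mathbb E\max\{-T(Q(r)-rR_2),0\}.
$$
The right side is positive and at most $\mathbb P(R_2>Q(r)/r)/\Phi(m)$. Therefore $0<\tilde Q(r)-Q(r)=O(r^k)$ for every $k$.

If $Q$ were semialgebraic, it would have a convergent Puiseux expansion at $0$, and so would $\tilde Q-Q$. Every coefficient of the latter expansion would vanish, contradicting $\tilde Q>Q$. ∎

**Remark 1.** Polynomial, second-order cone, semidefinite and copositive constraints define semialgebraic sets, also in the presence of binary variables. Projections preserve this property [3]. Thus no finite formulation of these kinds describes the feasible set of (1), whatever its size and its real coefficients.

### 3.2 Hardness of approximation

**Theorem 2.** *Consider one of the first three divergences with $\theta>\theta^\star$. Fix $\epsilon'\in(\epsilon^\star,\epsilon]$ and a rational $\alpha\in(0,1)$. There is a constant $c>0$ such that, given an instance and a number $y_1$, it is NP-hard to distinguish*
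$$
\mathrm{val}(\epsilon')\ge y_1+c\qquad\text{from}\qquad\mathrm{val}(\epsilon)\le y_1 .
$$
*This holds even if $\Sigma$ is diagonal and $\mu,\Sigma,y_1$ are polynomially bounded.*

We reduce from Label Cover. An instance is a biregular bipartite graph on $U\cup V$, two label sets $L_U,L_V$, and a map $\pi_e:L_U\to L_V$ for every edge $e$. A labelling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We need the following consequence of the PCP and parallel repetition theorems.

**Lemma 3** ([2, 19]). *For every $\zeta>0$, it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which no labelling satisfies more than a fraction $\zeta$ of them.*

*Proof of Theorem 2.* **Constants.** By (4), there are rationals $r>0$ and $z_2>z_1>z_{p_0,\epsilon}$ with
$$
\mathbb P(Z_{p_0}+rN<z_2)<\epsilon'=b_{p_0}(\epsilon'),\qquad \mathbb P(Z_{p_0}<z_1)>\epsilon=b_{p_0}(\epsilon).
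$$
Choose a rational $m$ with $p_1=\Phi(m)$ slightly above $p_0$, and then a small rational $\zeta>0$ with $(1-\zeta)p_1\ge p_0$. By continuity, we can arrange that for all $p\in[p_0,p_1]$,
$$
\mathbb P(Z_{p_1}+\sigma N<z_2)+\zeta\le b_p(\epsilon')\qquad\text{if } r^2\le\sigma^2\le r^2+\zeta, \tag{6}
$$
$$
\mathbb P(Z_{p_1}+\sigma N<z_1)-\zeta>b_p(\epsilon)\qquad\text{if }\sigma^2\le(r^2+1)\zeta. \tag{7}
$$

**Construction.** Take a Label Cover instance for this $\zeta$. The states are $s_0$, the vertices $u\in U$, and the pairs $(v,j)\in V\times L_V$. The states $s_0$ and $(v,j)$ are absorbing and have one action each. The actions at $u$ are the labels $\ell\in L_U$. Action $\ell$ selects a uniformly random edge $e=(u,v)$ and moves to $(v,\pi_e(\ell))$. Set $\gamma(s_0)=1/2$ and $\gamma(u)=1/(2|U|)$.

The nominal rewards are independent, with
$$
R(s_0)\sim\mathcal N(m,1),\qquad R(u,\ell)\sim\mathcal N(M,\zeta),\qquad R(v,j)\sim\mathcal N(M,\,r^2|V|/\alpha^2).
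$$
By Chebyshev's inequality, a polynomially bounded integer $M$ makes all rewards other than $R(s_0)$ nonnegative with probability at least $1-\zeta$. Then $p\in[p_0,p_1]$, so $\mathcal D\ne\emptyset$. Put $y_i=(m+M+z_i)/2$ and $c=y_2-y_1$.

**Analysis.** For a stationary policy $f$, let $x_{vj}$ be the average of $\sum_{\ell:\pi_e(\ell)=j}f(u,\ell)$ over the edges $e=(u,v)$ at $v$. Then $\sum_jx_{vj}=1$, and biregularity gives
$$
2\rho(s_0)=1,\qquad 2\rho(u,\ell)=\frac{(1-\alpha)f(u,\ell)}{|U|},\qquad 2\rho(v,j)=\frac{\alpha x_{vj}}{|V|}.
$$
Let $C(f)=|V|^{-1}\sum_{v,j}x_{vj}^2$, the collision probability used in [9]. Conditioning the rewards other than $R(s_0)$ to be nonnegative changes the probability of any event by at most $\zeta$. Hence for every $z$,
$$
\big|\nu_+(2\rho^TR<m+M+z)-\mathbb P(Z_{p_1}+\sigma N<z)\big|\le\zeta, \tag{8}
$$
where
$$
\sigma^2=r^2C(f)+\zeta\sum_{u,\ell}(2\rho(u,\ell))^2\in[r^2C(f),\,r^2C(f)+\zeta].
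$$

**Case 1:** Some labelling satisfies all edges. The corresponding deterministic policy has $C(f)=1$. By (6), (8) and Lemma 1, $\mathrm{val}(\epsilon')\ge y_2$.

**Case 2:** No labelling satisfies more than a fraction $\zeta$ of the edges. Given $f$, label each $u$ at random according to $f(u,\cdot)$, and give each $v$ a label maximizing $x_{vj}$. The expected fraction of satisfied edges is $|V|^{-1}\sum_v\max_jx_{vj}\ge C(f)$. Thus $C(f)\le\zeta$ for every $f$. By (7), (8) and Lemma 1, $\mathrm{val}(\epsilon)\le y_1$. ∎

**Remark 2.** A feasible solution of (1) with $y\ge\mathrm{val}(\epsilon')$ tells the two cases apart, so finding one is NP-hard. An approximation of $\mathrm{val}(\epsilon)$ with a suitable inverse polynomial relative error also tells them apart. Hence for $\theta>\theta^\star$ there is no FPRAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Matching upper bounds

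The algorithms below allow any $\Sigma\succ0$ and succeed with probability at least $2/3$. We describe them with exact normal samples, eigenvectors and SOCP solutions. Computing these to polynomially many bits adds exponentially small errors, which the error terms below absorb.

### 4.1 Risk levels below the threshold

**Theorem 3.** *For each of the four divergences and each fixed $\epsilon'\in(0,\epsilon^\star)$, a randomized polynomial-time algorithm finds a feasible solution $(y,\rho)$ of (1) with $y\ge\mathrm{val}(\epsilon')$. It solves $O(\log(2n\,\mathrm{cond}(\Sigma)))$ SOCPs, where $\mathrm{cond}$ is the condition number.*

The proof rests on three lemmas, which are proved in Appendix C. Call $X$ a *conditioned vector* if it is a standard normal vector conditioned on a closed convex set $K$ of Gaussian measure $p\in[p_0,1)$. Under $\nu_+$ we can write $R=\mu+\Sigma^{1/2}X$ with such an $X$. Rejection sampling produces $X$ in at most $1/p_0$ expected trials.

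Let $q_\beta(w)$ be the $\beta$-quantile of $w^TX$, and let $q_\beta(a,r)$ be that of $a^TX+rN$. The pair $(X,N)$ is also a conditioned vector, so Lemmas 4 and 5 apply to both functions.

**Lemma 4.** *The density of $w^TX$ is at most $1/(p_0\|w\|)$. For every compact interval $J\subset(0,1)$ of positive length, there is $L=L(p_0,J)\ge1$ such that for $\beta,\beta'\in J$:*

*(a) $|q_\beta(w)-q_{\beta'}(w)|\le L\|w\|\,|\beta-\beta'|$.*

*(b) $|q_\beta(w)-q_\beta(w')|\le L\|w-w'\|$.*

*(c) If $\xi\le1/L$ and $\mathbb E|Y-w^TX|\le\xi^2\|w\|$, then every $\beta$-quantile of $Y$ is within $L\xi\|w\|$ of $q_\beta(w)$.*

The next lemma says that no convex truncation benefits more from noise than the half-line used in Theorem 2.

**Lemma 5.** *Let $w\ne0$, $\beta\in J$, $r\ge0$ and $z=z_{p,\beta}$. Then:*

*(a) $\mathbb P(w^TX+rN<q_\beta(w))\ge\Gamma_p(\beta)\ge\Gamma_{p_0}(\beta)$.*

*(b) If $z<0$, then $q_\beta(w,r)\le q_\beta(w)-|z|\big(\sqrt{1+\lambda^2r^2}-1\big)/\lambda$ for every $\lambda\in(0,\,p_0/(L\|w\|)]$.*

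The last lemma follows from a theorem of Courtade and Fathi [5], which strengthens work of De Philippis and Figalli [7].

**Lemma 6.** *For fixed $\xi\in(0,1)$, one can find in randomized polynomial time, with probability at least $0.99$, a subspace $E$ of dimension $O(\xi^{-8})$ with the following property. For every unit vector $v\perp E$, there is a coupling with*
$$
\mathbb E\|X-(X'+Nv)\|\le\xi^2,
$$
*where $X'$ is distributed as the projection of $X$ onto $v^\perp$, and $N$ is standard normal and independent of $X'$ (but not of $X$).*

Write $w_E$ and $w_\perp$ for the projections of $w$ onto $E$ and $E^\perp$. Taking $v$ parallel to $w_\perp$ and using Lemma 4(c), we get
$$
|q_\beta(w)-q_\beta(w_E,\|w_\perp\|)|\le L\xi\|w\|\qquad(\beta\in J,\ \xi\le1/L). \tag{9}
$$

*Proof of Theorem 3.* **The list.** Let $\xi\le\min\{1/2,1/L\}$ be the reciprocal of an integer. The interval $J$ and the value of $\xi$ are fixed below. On $\mathcal Q$ we have $\lambda_{\min}(\Sigma)/n\le\rho^T\Sigma\rho\le\lambda_{\max}(\Sigma)$. So $O(\log(2n\,\mathrm{cond}(\Sigma)))$ intervals $(\Lambda/2,\Lambda]$, with $\Lambda$ a power of two, cover all values of $\|\Sigma^{1/2}\rho\|$. For each such $\Lambda$, write
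$$
w(\rho)=\Sigma^{1/2}\rho/\Lambda,\qquad m(\rho)=\mu^T\rho/\Lambda,
$$
so that $H_\beta(\rho)/\Lambda=m(\rho)+q_\beta(w(\rho))$. For every $a$ in a $\xi$-net of the unit ball of $E$ and every $r\in\{\xi,2\xi,\dots,1\}$, solve the SOCP
$$
\max\ m(\rho)\quad\text{s.t.}\quad\text{(i) }\|w(\rho)_E-a\|\le\xi,\quad\text{(ii) }\|w(\rho)_\perp\|\le r,\quad\text{(iii) }\rho\in\mathcal Q. \tag{10}
$$
The list holds one optimal solution of each feasible program.

Given $\rho^*\in\mathcal Q$, choose $\Lambda$ so that $w^*=w(\rho^*)$ has norm in $(1/2,1]$. Then choose $a$ and $r$ with $\|w_E^*-a\|\le\xi$ and $r-\xi\le\|w^*_\perp\|\le r$. Let $\rho'$ be the listed solution of this program, so that $m(\rho')\ge m(\rho^*)$. Every feasible $\rho$ of the program has $\|w(\rho)\|\le2$. For such $\rho$ and all $\beta\in J$, (9) and Lemma 4(b) give
$$
q_\beta(w^*)\le q_\beta(a,r)+3L\xi,\qquad q_\beta(w(\rho))\ge q_\beta(a,\|w(\rho)_\perp\|)-3L\xi. \tag{11}
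$$

**The list contains a good policy.** Put $\beta=b_p(\epsilon)$, $\beta_1=b_p(\epsilon^\star)$ and $\beta_2=b_p(\epsilon')$. Let $c\le1/4$ be a constant given by Lemma 1(c) for $\epsilon'<\epsilon^\star$, and take $J=[c/2,3/4]$. Suppose first that $\beta_2>0$. Then $\beta\ge\beta_1\ge\beta_2+c$.

We claim that $\beta_1\le\Gamma_p(\beta)$. For the variation distance, this follows from (5) and Lemma 2. For the other divergences, Lemmas 1(b), 2 and 5(a) give
$$
\beta_1\le\frac{\epsilon^\star}{\epsilon}\beta=\frac{\Gamma_{p_0}(\epsilon)}{\epsilon}\beta\le\Gamma_{p_0}(\beta)\le\Gamma_p(\beta).
$$

Let $\rho^*$ be optimal at level $\epsilon'$, and put $r'=\|w(\rho')_\perp\|\le r$. Apply Lemma 5(a) to $a^TX+r'N$, with added noise of variance $r^2-r'^2$. This yields $q_{\beta_1}(a,r)\le q_\beta(a,r')$, where the case $(a,r')=0$ follows by continuity. By (11) and the density bound of Lemma 4,
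$$
H_\beta(\rho')\ge H_{\beta_1}(\rho^*)-6L\xi\Lambda\ge\mathrm{val}(\epsilon')+(p_0c/2-6L\xi)\Lambda .
$$
Choose $\xi\le p_0c/(24L)$ and $\delta=p_0c/(8L)$. Lemma 4(a) then gives $H_{\beta-\delta}(\rho')\ge\mathrm{val}(\epsilon')$. If $\beta_2=0$, then $\mathrm{val}(\epsilon')=0$, and this last inequality holds for every listed policy.

**Evaluation.** Estimate $p$ by sampling. By Lemma 1(a), $\mathrm{poly}(1/\delta)$ samples give $\hat\beta$ with $|\hat\beta-\beta|\le\delta/4$. For each listed $\rho$, let $\hat y(\rho)$ be the empirical $(\hat\beta-\delta/2)$-quantile of $\rho^TR$ under $\nu_+$, or $0$ if $\hat\beta\le\delta/2$. By Hoeffding's inequality, polynomially many samples ensure that, with high probability,
$$
H_{\beta-\delta}(\rho)\le\hat y(\rho)\le H_\beta(\rho)\qquad\text{for all listed }\rho. \tag{12}
$$
All pairs $(\hat y(\rho),\rho)$ are then feasible for (1). The best of them has value at least $\mathrm{val}(\epsilon')$. ∎

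### 4.2 Radii below the critical radius

**Theorem 4.** *Let $\theta<\theta^\star$. In the Hellinger case, assume also that $b_1(\epsilon)>0$, which means that the full support problem is feasible. Given $\delta\in(0,1)$, a randomized algorithm finds a feasible solution of (1) with $y\ge(1-\delta)\,\mathrm{val}(\epsilon)$. Its running time is polynomial in the input size and $1/\delta$, with a degree depending on $\phi,\theta,\epsilon$.*

For the variation distance with $\theta\ge2\epsilon$, the optimal value is zero and there is nothing to prove. In all other cases, $\beta=b_p(\epsilon)\ge\beta_0:=b_1(\epsilon)>0$ and (5) holds. Take $J=[\beta_0/2,3/4]$ and write $q=q_\beta$. We need a concavity property, which is proved in Appendix D.

**Lemma 7.** *There is a constant $\tau_0\in(0,1)$ with the following property. Let $E$ be as in Lemma 6 with $\xi\le\tau_0$, let $v\perp E$ be a unit vector, and let $|v^Tw|<\tau_0\|w\|$. Then $x\mapsto q(w+xv)$ is concave in a neighbourhood of $0$.*

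*Proof of Theorem 4.* **Locating the optimum.** Put $\tau=\tau_0/16$. Let $\rho^*$ be optimal in (2), and let $\Lambda,a,r,\rho'$ be associated with it as in (11). Put $w'=w(\rho')$ and $\Delta=\|w'_\perp-w^*_\perp\|$.

The midpoint $\bar\rho=(\rho^*+\rho')/2$ is feasible for (10), and $m(\bar\rho)\ge m(\rho^*)$. Optimality of $\rho^*$ therefore gives $q(w(\bar\rho))\le q(w^*)$. With $\bar r=\|w(\bar\rho)_\perp\|$, (11) yields
$$
q(a,\bar r)-q(a,r)\le6L\xi .
$$
The parallelogram identity gives $r^2-\bar r^2\ge\Delta^2/4$, and (5) gives $z_{p,\beta}\le-g$. Apply Lemma 5(b) to $a^TX+\bar rN$ with $\lambda=p_0/(2L)$, again using continuity if $(a,\bar r)=0$. We obtain
$$
q(a,\bar r)-q(a,r)\ge g\lambda(r^2-\bar r^2)/3\ge g\lambda\Delta^2/12 .
$$
Also $\|w'_E-w^*_E\|\le2\xi$. So for a sufficiently small *constant* $\xi\le\tau_0$,
$$
\|w'-w^*\|\le\tau,\qquad 0\le m(\rho')-m(\rho^*)\le q(w^*)-q(w')\le L\tau. \tag{13}
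$$
The algorithm runs the next steps for every listed pair $(\Lambda,\rho')$. We analyse the pair that satisfies (13).

**Reduction to concave problems.** Let $W=E+\mathbb Rw'$, a subspace of bounded dimension. If $\|w-w'\|\le3\tau$ and $v\perp W$ is a unit vector, then $\|w\|\ge1/4$ and $|v^Tw|\le3\tau<\tau_0\|w\|$. Hence, by Lemma 7, for every $a'\in W$ with $\|a'-w'\|\le\tau$, the function $\zeta\mapsto q(a'+\zeta)$ is concave on the ball of radius $2\tau$ in $W^\perp$.

Let $\eta$ be a small constant multiple of $\delta$. Let $a'$ run over an $\eta$-net of $\{a'\in W:\|a'-w'\|\le\tau\}$. Let $m_0$ run over an $\eta$-grid of $[m(\rho')-L\tau,m(\rho')]$ that contains the left endpoint. This gives $\mathrm{poly}(1/\eta)$ choices. For each of them, define
$$
\mathcal Z=\{w(\rho)_{W^\perp}\mid\rho\in\mathcal Q,\ m(\rho)\ge m_0,\ \|w(\rho)_W-a'\|\le\eta,\ \|w(\rho)_{W^\perp}\|\le\tau\}.
$$
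By (13), for one choice $\rho^*$ satisfies these constraints and $m_0\ge m(\rho^*)-\eta$. For that choice, Lemma 4(b) shows that any $O(\eta)$-maximizer of $q(a'+\cdot)$ on $\mathcal Z$ comes from a policy $\rho$ with
$$
H_\beta(\rho)\ge\mathrm{val}(\epsilon)-O(\eta\Lambda). \tag{14}
$$

**Solving them.** If $W^\perp=\{0\}$, there is nothing to optimize. Otherwise we use projected stochastic gradient ascent with the estimator of Flaxman, Kalai and McMahan [11]. Let $d=\dim W^\perp$, and let $U$ be uniform on the unit sphere of $W^\perp$. Then $(d/\eta)\,q(a'+\zeta+\eta U)\,U$ is an unbiased gradient estimate for the average of $q(a'+\cdot)$ over balls of radius $\eta\le\tau$. This average is concave on $\mathcal Z$ and within $L\eta$ of $q(a'+\cdot)$.

The estimate has norm $O(n/\eta)$. Sampling as in (12) evaluates $q$ within $\eta^2/n$ in polynomial time, which adds a bias $O(\eta)$. Projection onto $\mathcal Z$ is an SOCP. After $O(n^2\eta^{-4})$ steps, the averaged iterate has expected suboptimality $O(\eta)$. By Markov's inequality, (14) then holds with probability at least $0.99$.

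Finally, evaluate all policies obtained, using (12) with accuracy $\eta$, and return the best. The output is feasible and has value at least $\mathrm{val}(\epsilon)-O(\eta\Lambda)$. The variable $\rho^{*T}R$ is nonnegative with density at most $2/(p_0\Lambda)$, so $\mathrm{val}(\epsilon)\ge p_0\beta_0\Lambda/2$. The relative error is therefore $O(\eta)$, which is at most $\delta$ by the choice of $\eta$. ∎

**Remark 3.** The constants in Theorem 3 and the degree in Theorem 4 are large. These theorems show that the lower bounds are sharp, and we make no claim about their practical speed.

## 5 Machine replacement problem

The ten-state example of [17] has $\epsilon=0.1$ and $\theta=0.01$. Its twenty mean rewards are at least $9.1$. One variance is at most 10, one is at most 5, and the others are at most 2. A union bound gives $p>0.997$, so $\mathcal D$ is nonempty for all four divergences.

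At this risk level, the critical radii are about $0.588$ for Kullback-Leibler, $0.8$ for modified $\chi^2$ and $0.509$ for Hellinger. Moreover, $b_1(\epsilon)>0$ at $\theta=0.01$. Theorem 4 therefore applies to the nonnegative version of this example, and to every other instance with the same $\epsilon$ and $\theta$. Beyond the critical radii the general problem is NP-hard, but Lemma 2 and Theorem 3 still allow us to compete with any fixed risk level below $0.095$.

## 6 Conclusions

The SOCP reformulation for $\phi$-divergence balls does not extend to nonnegative rewards, since the feasible set need not be semialgebraic. For fixed parameters and the first three divergences, the risk level with which a polynomial-time algorithm can compete has the exact threshold $\Gamma_{p_0}(\epsilon)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The unavoidable loss in risk is at most $\epsilon^2/2$, and it is positive exactly when $\theta>\theta^\star$. The variation distance has no such transition. We leave open the boundary case $\epsilon'=\epsilon^\star$, and the existence of an FPRAS at $\theta=\theta^\star$ or for subcritical Hellinger radii with $b_1(\epsilon)=0$.

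## Appendix A. Proof of Lemma 1

By Jensen's inequality, $\nu_+$ minimizes $I_\phi(\cdot,\nu)$ among distributions on $\mathbb R^n_+$. The minimum is $(1-p)\phi(0)+p\phi(1/p)$, which equals $D_p(x,x)$ for every $x\in(0,1)$. It is at most $\theta$ exactly when $p\ge p_0$.

Substituting $\phi$ into $D_p$ gives the formulas in Table 1. In particular, for the Hellinger distance,
$$
D_p(\beta,x)=2-2\sqrt p\,\cos(\arcsin\sqrt x-\arcsin\sqrt\beta).
$$
For the variation distance and $\beta\le x$, we have $D_p(\beta,x)=2\max\{1-p,\,x-p\beta\}$.

(a) Continuity and monotonicity are read off from the table. In the first two rows, the left side of the equation has minimum $0$ at $b=x$, and its second derivative in $b$ is at least 1. This gives the Hölder bound. In the third row, the bound follows from the corresponding bound for $\arccos$. The fourth row is Lipschitz in $p$.

(b) The function $D_p$ is jointly convex, so $b_p$ is convex. Since $0\le b_p(x)\le x$, the ratio $b_p(x)/x$ is nondecreasing. The value at $p_0$ is read off from the table.

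(c) In the first two rows, $b_p$ is strictly increasing, and compactness of $[p_0,1]$ gives $c$. In the third row, use $\sin^2(t+h)-\sin^2t\ge\sin^2h$ for $t,h\ge0$ with $t+h\le\pi/4$. In the fourth row, take $c=x'-x$.

It remains to prove the equivalence. Let $B$ be an event and $\beta=\nu_+(B)$. The cases $\beta\in\{0,1\}$ follow from $F\ll\nu_+$. If $\beta>\epsilon$, both conditions fail, because $\nu_+\in\mathcal D$.

Now let $0<\beta\le\epsilon$. By Jensen's inequality, the values of $F(B)$ over $\mathcal D$ form the interval $\{x\in[0,1]:D_p(\beta,x)\le\theta\}$, which contains $\beta$. They are attained by densities that are constant on $B\cap\mathbb R^n_+$ and on $\mathbb R_+^n\setminus B$.

If $\beta>b_p(\epsilon)$, then $b_p(x)<\beta\le x$ for some $x\in(\epsilon,1/2)$. By convexity $D_p(\beta,x)\le\theta$, so the value $x>\epsilon$ is attained. Conversely, if a value above $\epsilon$ is attained, then so is some $x\in(\epsilon,1/2)$, and $\beta\ge b_p(x)$. By (c) and $\beta>0$, this gives $\beta>b_p(\epsilon)$. ∎

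## Appendix B. Proof of Lemma 2

Let $F$ be the distribution function of $Z_p$, let $z_0$ be the left endpoint of its support, and put $z=z_{p,\beta}$. Taking $r=0$ in (3) gives $\Gamma_p(\beta)\le\beta$.

The function $\bar F=1-F$ is log-concave with values in $[0,1]$. Hence
$$
\bar F(z+x)+\bar F(z-x)\le1+\bar F(z+x)\bar F(z-x)\le1+(1-\beta)^2 .
$$
Averaging over $x=rN$ gives $\Gamma_p(\beta)\ge\beta-\beta^2/2$.

Comparing $Z_p$ with an unconditioned normal variable, we have for $r>0$
$$
\Phi\Big(\frac{-z}{\sqrt{1+r^2}}\Big)-\Phi\Big(\frac{z_0-z}{r}\Big)\le p\,\mathbb P(Z_p+rN\ge z)\le\Phi\Big(\frac{-z}{\sqrt{1+r^2}}\Big).
$$
If $z\le0$, the right side is at most $\Phi(-z)=p(1-\beta)$, so $\Gamma_p(\beta)=\beta$. If $z>0$, the left side is $\Phi(-z)+z\Phi'(z)r^2/2+o(r^2)$ as $r\to0$, so $\Gamma_p(\beta)<\beta$. Finally, $z\le0$ is equivalent to $p(1-\beta)\ge1/2$.

For monotonicity, let $\beta_1<\beta$ and $z_1=z_{p,\beta_1}$. If $z_1\le0$, the ratio at $\beta_1$ equals 1, so assume $0<z_1<z$. Define
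$$
k=\frac{F'(z)}{F(z)},\qquad h=z-z_0,\qquad G(x)=\frac{F(z+x/k)}{F(z)},
$$
and define $k_1,h_1,G_1$ in the same way from $z_1$. Then $k<k_1$. Since $\Gamma_p(\beta)/\beta=\inf_{r\ge0}\mathbb E\,G(rN)$, it suffices to prove $G\le G_1$. We have
$$
\frac1{kh}=\int_0^1\exp(zhu-h^2u^2/2)\,du .
$$
The derivative of the exponent with respect to $z$ is $zu+hu(1-u)\ge0$, so $kh\le k_1h_1$.

For $x\le-kh$ we have $G(x)=0\le G_1(x)$. For $x>-kh$,
$$
\ln\frac{G'(x)}{G_1'(x)}=-x(A+Bx),\qquad A=\frac zk-\frac{z_1}{k_1}>0,\quad B=\frac1{2k^2}-\frac1{2k_1^2}>0 .
$$
On this half-line, $G-G_1$ therefore increases only within $(-A/B,0)$. Its maximum on $[-kh,\infty)$ is thus attained at $-kh$ or at $0$. It is nonpositive at the first point and zero at the second. ∎

## Appendix C. Proofs of Lemmas 4, 5 and 6

**Lemma 4.** The law of $X$ is at most $1/p_0$ times the standard Gaussian measure $\mathcal G$. This gives the density bound, and also $\mathbb E(u^TX)^2\le1/p_0$ for unit vectors $u$. So $q_\beta(u)$ is uniformly bounded for $\beta$ in any compact subinterval of $(0,1)$.

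By Prékopa's theorem [18], $x\mapsto\mathbb P(u^TX\ge x)$ is log-concave. Hence $q_\beta(u)$ is a concave function of $-\ln(1-\beta)$. A bounded concave function is Lipschitz on every smaller interval. This proves (a), on a neighbourhood of $J$ as well.

For unit vectors $u,u'$ at angle $\vartheta$, the symmetric difference of $\{u^Tx<t\}$ and $\{u'^Tx<t\}$ has Gaussian measure at most $\vartheta/\pi\le\|u-u'\|$. To see this, note that the two sets cut every centred circle in the plane of $u,u'$ in arcs that differ by a rotation through $\vartheta$. Thus the distribution functions of $u^TX$ and $u'^TX$ differ by at most $\|u-u'\|/p_0$. By (a), $q_\beta$ is Lipschitz on the unit sphere. It is also bounded there and positively homogeneous, which gives (b).

For (c), normalize $\|w\|=1$. Markov's inequality gives $\mathbb P(|Y-w^TX|>\xi)\le\xi$. So every $\beta$-quantile of $Y$ lies between $q_{\beta-\xi}(w)-\xi$ and $q_{\beta+\xi}(w)+\xi$. Now use (a) and enlarge $L$. ∎

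**Lemma 5.** Ehrhard's inequality [10] states that for convex sets $A,B$ of positive measure and $s\in[0,1]$,
$$
\Phi^{-1}\big(\mathcal G(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(\mathcal G(A))+(1-s)\,\Phi^{-1}(\mathcal G(B)).
$$
Apply it to the sets $K\cap\{x:w^Tx\ge t\}$. It shows that $\psi(t)=\Phi^{-1}(p\,\mathbb P(w^TX\ge t))$ is concave.

We have $\psi(q_{\beta'}(w))=\Phi^{-1}(p(1-\beta'))$ for all $\beta'\in(0,1)$, and $(\Phi^{-1})'\ge1$. By Lemma 4(a), $\psi$ therefore has a one-sided derivative $-\lambda_1$ at $t=q_\beta(w)$ with $\lambda_1\ge p_0/(L\|w\|)$. Concavity gives $\psi(t+x)\le-z-\lambda_1x$, that is,
$$
\mathbb P(w^TX\ge t+x)\le\mathbb P(Z_p\ge z+\lambda_1x)\qquad\text{for all }x\in\mathbb R. \tag{15}
$$

Averaging (15) over $x=-rN$ gives the first inequality in (a). For the second, note that $Z_p$ is a coordinate of a planar normal vector conditioned on a quadrant or half-plane of measure $p_0$. Applying the first inequality to that vector gives $\Gamma_p(\beta)\ge\Gamma_{p_0}(\beta)$.

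Averaging (15) over $x=-s-rN$ gives
$$
\mathbb P(w^TX+rN\ge t-s)\le\frac1p\,\Phi\Big(\frac{-z+\lambda_1s}{\sqrt{1+\lambda_1^2r^2}}\Big).
$$
For $z<0$, the right side equals $1-\beta$ at $s=|z|(\sqrt{1+\lambda_1^2r^2}-1)/\lambda_1$. This expression is nondecreasing in $\lambda_1$, which proves (b). ∎

**Lemma 6.** We use the case $k=1$ of [5, Theorem 1.5]. Suppose that a law has Poincaré constant at most 1, and variance at least $1/(1+\kappa)$ in a unit direction $v$. Then it is within 1-Wasserstein distance $\sqrt{\pi\kappa}$ of the product of its marginal on $v^\perp$ and some normal law of variance one along $v$. The law of $X$ has Poincaré constant at most 1 by the Brascamp-Lieb inequality [4].

Put $\kappa=\xi^4/25$. Polynomially many samples give, with probability at least $0.99$, estimates with
$$
\|\hat m-\mathbb EX\|\le\sqrt\kappa,\qquad\|\hat C-\mathrm{Cov}(X)\|_{\mathrm{op}}\le\kappa/8 .
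$$
Let $E$ be spanned by $\hat m$ and the eigenvectors of $\hat C$ with eigenvalue below $1-\kappa/4$. For a unit vector $v\perp E$, we have $\mathrm{Var}(v^TX)\ge1-3\kappa/8\ge1/(1+\kappa)$ and $|\mathbb E\,v^TX|\le\sqrt\kappa$. The mean of the normal factor is thus at most $\sqrt{\pi\kappa}+\sqrt\kappa$ in absolute value. After centring that factor, the distance is at most $2\sqrt{\pi\kappa}+\sqrt\kappa\le\xi^2$.

It remains to bound the dimension. Let $\lambda_i$ be the eigenvalues of $\mathrm{Cov}(X)$. The relative entropy of $X$ with respect to $\mathcal G$ is $\ln(1/p)$. Normal laws maximize entropy for a given covariance, so
$$
\ln\frac1{p_0}\ge\frac12\sum_i(\lambda_i-1-\ln\lambda_i)\ge\frac14\sum_{\lambda_i<1}(1-\lambda_i)^2 .
$$
At least $\dim E-1$ of the $\lambda_i$ are below $1-\kappa/8$. Hence $\dim E\le1+256\kappa^{-2}\ln(1/p_0)$. ∎

## Appendix D. Proof of Lemma 7

For $|c|\le L$ and $t$ near $q(w)$, define
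$$
G(x)=\mathbb P\big((w+xv)^TX<t+cx\big).
$$
It suffices to prove that all these functions are convex on a common neighbourhood of $0$. Indeed, let $t+cx$ be the chord of $q(w+xv)$ between two points near $0$. Lemma 4(b) shows that $|c|\le L$ and that $t$ is near $q(w)$. Since $G=\beta$ at both points, convexity gives $G\le\beta$ between them. So the chord lies below $q(w+xv)$.

Put
$$
u=\frac{w+xv}{\|w+xv\|},\qquad t_x=\frac{t+cx}{\|w+xv\|},\qquad b=u^Tv .
$$
By continuity and (5), we can choose the neighbourhoods so that
$$
|b|<\tau_0,\qquad|t_x|\le L+1,\qquad p\,\mathbb P(u^TX\ge t_x)\ge\tfrac12+\tfrac g2. \tag{16}
$$

**The second derivative.** Let $h_k$ be the convolution of $\mathbf 1_K$ with the density of $\mathcal N(0,I/k)$. It is smooth, positive, log-concave and at most 1, and $h_k\to\mathbf 1_K$ in $L^2(\mathcal G)$. Define $G_k$ like $G$, with the measure $p^{-1}h_k\,d\mathcal G$ in place of the law of $X$. Then $G_k\to G$ pointwise. Differentiating twice, as in the sensitivity formulas of [12], gives
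$$
p\,G_k''(x)=\frac{A_+'(t_x)+A_-'(t_x)}{\|w+xv\|^2},
$$
where
$$
A_\pm(s)=\Phi'(s)\int_{u^\perp}\big(v^T(su+\zeta)-c\big)_\pm^2\;h_k(su+\zeta)\,d\mathcal G(\zeta).
$$
Here $(\cdot)_\pm$ are the positive and negative parts. We show that $A_+'(t_x)$ and $A_-'(t_x)$ are both positive.

Fix a sign, write $A=A_\pm$, and put $M=\mathbb E(N-c)_\pm^2$. Note that $M\ge\mathbb E(N-L)_+^2>0$. Below, $o(1)$ denotes a term that tends to zero with $\tau_0$, uniformly in the instance and in $w,v,x,t,c$.

**An upper bound if $A'(t_x)\le0$.** By Prékopa's theorem, $A/\Phi'$ is log-concave, so $\ln A(s)+s^2/2$ is concave. If $A'(t_x)\le0$, it follows that $A(t_x+s)\le A(t_x)e^{-s^2/2}$ for $s\ge0$. Using $h_k\le1$ and (16), we obtain
$$
\int_{t_x}^\infty A(s)\,ds\le\sqrt{\frac\pi2}\,A(t_x)\le\frac12\,\mathbb E\big(bt_x+\sqrt{1-b^2}\,N-c\big)_\pm^2=\frac M2+o(1). \tag{17}
$$

**A lower bound.** By the Cauchy-Schwarz inequality, as $k\to\infty$ the integral in (17) converges, uniformly in $x,t,c$, to
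$$
p\,\mathbb E\big[(v^TX-c)_\pm^2\,\mathbf 1_{\{u^TX\ge t_x\}}\big]. \tag{18}
$$
In the coupling of Lemma 6, $T=u^TX'$ is independent of $N$. Moreover, $\mathbb E|v^TX-N|\le\tau_0$ and $\mathbb E|u^TX-T|\le2\tau_0$.

The density of $u^TX$ is at most $1/p_0$. Hence the events $\{u^TX\ge t_x\}$ and $\{T\ge t_x\}$ differ with probability $O(\sqrt{\tau_0})$. The fourth moment of $v^TX$ is at most $3/p_0$, so the integrands in (18) are uniformly integrable. Therefore (18) equals
$$
pM\,\mathbb P(u^TX\ge t_x)+o(1)\ \ge\ \frac M2+\frac{gM}2+o(1).
$$

For a sufficiently small constant $\tau_0$ and all large $k$, this contradicts (17). Thus $A'_\pm(t_x)>0$, and $G_k$ is convex on the chosen neighbourhood. So is its limit $G$. ∎
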